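\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{theorem}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
{\theorembodyfont{\rmfamily}
\newtheorem{defin}[theo]{Definition}
}
\newenvironment{proof}[1][Proof]{\textit{#1.}}{\hfill$\square$\medskip}

\begin{document}

\title{On stable egalitarian values for cooperative games with a priori unions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which values can be used in Owen's two-step procedure if the outcome is to lie in the core of every convex game with a priori unions. If the value used among unions is symmetric and either continuous or translation covariant, we prove that it must coincide with the Shapley value on convex games, while the value used within unions can be any core selection. We also show that, on convex games, symmetry among unions and population monotonicity force the Shapley value among unions without any reference to a procedure. In both classes of values, exactly one member Lorenz dominates all the others in every convex game: it applies the Shapley value among unions and the Dutta-Ray solution within them. We characterize this value with three independent properties and illustrate it in a cost sharing problem.
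\end{abstract}

\noindent \textbf{Keywords:} cooperative games, a priori unions, core, Shapley value, Owen value, Dutta-Ray solution, population monotonicity.

\section{Introduction}

Agents who share a benefit or a cost often come in groups, such as the floors of a building or the airlines at an airport. An allocation must then be fair among the groups and within each of them. If participation is voluntary it must also be stable: no set of agents, whether or not it cuts across the groups, should do better on its own.

Without groups, equality and stability can be reconciled in convex games. Dutta and Ray (1989) show that the core of such a game has an element that Lorenz dominates all the others. This solution has been characterized by Dutta (1990), Klijn et al. (2000) and Calleja et al. (2021). Dietzenbacher and Do\u{g}an (2024) study its relation to population monotonicity, a property considered for TU-games by Sprumont (1990).

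Owen (1977) models the groups as a priori unions and allocates in two steps. A value first divides the total among the unions. Then each union plays an internal game, in which a subgroup is worth what it would obtain if it took the place of its union. With the Shapley value (Shapley, 1953) in both steps one obtains the Owen value, which lies in the core of convex games; see Pulido and S\'{a}nchez-Soriano (2009) for the core and convexity in this model. Calvo and Guti\'{e}rrez (2013) and G\'{o}mez-Rodr\'{\i}guez et al. (2023) keep the Shapley value among unions and change the rule inside them.

Egalitarian values are brought to this model by Alonso-Meijide et al. (2020). They extend the equal division and equal surplus division values, observe that one of their extensions behaves badly in an elevator problem, and suggest that the cause may be its violation of the quotient game property. Gon\c{c}alves-Dosantos and Alonso-Meijide (2024) apply Owen's procedure to the same two values. None of these extensions is stable. Yanovskaya (2010) obtains Lorenz-maximal solutions for games with a coalition structure, in a model where only subsets of a union and sets of complete unions can form. This leaves the question of how much equality a priori unions admit when every coalition is free to leave.

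In this paper we answer it, for convex games, in two settings. Our main result (Theorem \ref{main}) concerns Owen's procedure with a value $f$ among unions and an arbitrary value $h$ within unions. If $f$ is symmetric and either continuous or translation covariant, the outcome lies in the core of every convex game exactly when, on convex games, $f$ is the Shapley value and $h$ selects from the core. So the Dutta-Ray solution, the nucleolus and the $\tau$-value cannot be used among unions, whatever is done inside them. The second setting involves no procedure: symmetry among unions and population monotonicity already force the Shapley value among unions (Theorem \ref{pm}). In both settings there is room for equality within the unions only, and one value is more egalitarian than all its competitors (Theorem \ref{lorenz}).

Characterizations of the Shapley value without additivity usually rest on marginality (Young, 1985), on consistency (Hart and Mas-Colell, 1989) or on restrictions on coalitional manipulation (Basteck and Huettner, 2023). V\'{a}zquez-Brage et al. (1997) characterize the Owen value among the extensions of the Shapley value. Theorem \ref{main} assumes none of these conditions, and the Shapley value is part of its conclusion. To our knowledge, it has not been shown before that stability singles out the Shapley value in Owen's procedure.

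Section 2 presents a cost sharing problem that shows the difficulty. In Section 3 we determine the stable two-step values. In Section 4 we introduce and characterize the Shapley-Dutta-Ray value. Section 5 discusses the hypotheses.

\section{An example}

We adapt the elevator problem of Alonso-Meijide et al. (2020). A two-storey building has two staircases, $A$ and $B$, and four apartments, $1A$, $1B$, $2A$ and $2B$. An elevator in staircase $A$ costs 60 if it reaches the first floor and 80 if it reaches the second. In staircase $B$ the figures are 20 and 40. Any work requires a single permit that costs 4. The whole project costs 124, while the owners of $A$ could proceed alone for 84 and those of $B$ for 44. The cost game $c$ is concave, so $-c$ is convex. The unions are the floors.

Equal division charges 31 to each apartment, and staircase $B$ prefers to leave. A natural remedy is the Dutta-Ray solution $DR$, which for two agents splits the cost as equally as possible without charging either more than its stand-alone cost. Let us use it among the floors in Owen's procedure.

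The floors cost 84 and 124 on their own, so each pays 62. If $1A$ were the only apartment on its floor it would pay 62, and if $1B$ were the only one it would pay 24. The corresponding amounts for $2A$ and $2B$ are 52 and 44. These numbers define the two internal games. If they are solved with $DR$, staircase $B$ pays 55. If they are solved with the Shapley value $Sh$, staircase $A$ pays 85. In both cases a staircase prefers to leave, although each step selects a core element of the game it faces.

\begin{table}[htbp]
\begin{center}
\begin{tabular}{|l|l|cccc|cc|}
\hline
Among floors & Within floors & $1A$ & $1B$ & $2A$ & $2B$ & $A$ & $B$ \\ \hline
Equal division & Equal division & 31 & 31 & 31 & 31 & 62 & \textbf{62} \\
$DR$ & $DR$ & 38 & 24 & 31 & 31 & 69 & \textbf{55} \\
$DR$ & $Sh$ & 50 & 12 & 35 & 27 & \textbf{85} & 39 \\
$Sh$ & $Sh$ & 31 & 11 & 51 & 31 & 82 & 42 \\
$Sh$ & $DR$ & 30 & 12 & 50 & 32 & 80 & 44 \\ \hline
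\end{tabular}
\end{center}
\caption{Two-step cost shares. Bold totals exceed the stand-alone cost.}
\label{table1}
\end{table}

The last two rows of Table \ref{table1} use the Shapley value among floors, and both are in the core. We show in Section 3 that this pattern is general; the proof uses games shaped like a building with two staircases. The last row is the value studied in Section 4.

\section{Stable two-step values for TU-games with a priori unions}

We first fix the notation. A TU-game is a pair $(N,v)$, where $N$ is a finite non-empty set of positive integers and $v:2^N\to\mathbb{R}$ satisfies $v(\emptyset)=0$. We omit $N$ when it is clear, write $v_S$ for the subgame on $S$, and put $x(S)=\sum_{i\in S}x_i$ for $x\in\mathbb{R}^N$. A value $f$ assigns to each game a vector $f(v)\in\mathbb{R}^N$ whose coordinates add up to $v(N)$; thus efficiency is part of the definition. The core $C(v)$ consists of the vectors $x$ with $x(N)=v(N)$ and $x(S)\geq v(S)$ for all $S\subseteq N$. Every $x\in C(v)$ satisfies
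\begin{equation}\label{bounds}
v(i)\leq x_i\leq v(N)-v(N\setminus i).
\end{equation}

For non-empty $T\subseteq N$, the unanimity game $u_T$ takes the value 1 on the supersets of $T$ and 0 elsewhere. Every game has a unique expansion $v=\sum_T d_T(v)u_T$, whose coefficients are its dividends. The Shapley value is $Sh_i(v)=\sum_{T\ni i}d_T(v)/|T|$; it is also the average of the vectors of marginal contributions over all orders of $N$.

A game is convex if $v(S\cup T)+v(S\cap T)\geq v(S)+v(T)$ for all $S,T$. The convex games on $N$ form a convex cone that contains every $u_T$ and every $-u_i$. The core of a convex game is the convex hull of its marginal vectors, so it contains the Shapley value (Shapley, 1971).

Players $i,j$ are indistinguishable in $v$ if $v(S\cup i)=v(S\cup j)$ for all $S\subseteq N\setminus\{i,j\}$. The following properties of a value $f$ are required on convex games only. We say that $f$ is
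\begin{itemize}
\item \emph{symmetric} if indistinguishable players receive equal payoffs;
\item \emph{continuous} if $v\mapsto f(N,v)$ is continuous for each $N$;
\item \emph{translation covariant} if $f_i(v+au_i)=f_i(v)+a$ for all $i\in N$ and $a\in\mathbb{R}$ (a weak form of the usual property);
\item a \emph{core selection} if $f(v)\in C(v)$.
\end{itemize}

A game with a priori unions is a triplet $(N,v,P)$, where $P=(P_k)_{k\in M}$ is a partition of $N$ into non-empty sets, indexed by a finite set $M$ of positive integers. We call it convex if $v$ is. A value $g$ for these games assigns to each of them a vector in $\mathbb{R}^N$ whose coordinates add up to $v(N)$. The quotient game $(M,v/P)$ is given by $(v/P)(R)=v(\cup_{l\in R}P_l)$. For $S\subseteq P_k$, let $(M,v_{k,S})$ be the game defined in the same way with $P_k$ replaced by $S$. If $v$ is convex, so is $v_{k,S}$.

\begin{defin}
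Let $f$ and $h$ be values for TU-games. The internal game $(P_k,w_k^f)$ of $(N,v,P)$ is given by $w_k^f(S)=f_k(M,v_{k,S})$ for non-empty $S\subseteq P_k$. The two-step value $[f,h]$ is defined by
\begin{equation*}
[f,h]_i(N,v,P)=h_i(P_k,w_k^f)\quad\mbox{for all } k\in M \mbox{ and } i\in P_k.
\end{equation*}
\end{defin}

This is the procedure of Owen (1977), with possibly different values in the two steps. Union $P_k$ receives $f_k(v/P)$ in total. The Owen value is $[Sh,Sh]$. If $ED$ and $ESD$ denote the equal division and equal surplus division values, then $[ED,ED]$ and $[ESD,ED]$ are the values $ED^U$ and $ESD1^U$ of Alonso-Meijide et al. (2020). A solution defined only on a subclass of games that includes the convex ones may be extended to the other games in any way.

\bigskip\noindent\textbf{Stability (ST).} A value $g$ for games with a priori unions is stable if $g(N,v,P)\in C(v)$ for every convex $(N,v,P)$.

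\begin{theo}\label{main}
Let $f$ be a symmetric value that is continuous or translation covariant, and let $h$ be any value. Then $[f,h]$ is stable if and only if $f$ coincides with the Shapley value on convex games and $h$ is a core selection.
\end{theo}

We prepare the proof with four lemmas. The first is the familiar argument for the stability of the Owen value. Write $w_k$ for $w_k^{Sh}$ and define
\begin{equation*}
K(v,P)=\{x\in\mathbb{R}^N:\ (x_i)_{i\in P_k}\in C(w_k)\mbox{ for all }k\in M\}.
\end{equation*}

\begin{lemma}\label{suff}
If $(N,v,P)$ is convex, then every $w_k$ is convex and $K(v,P)\subseteq C(v)$.
\end{lemma}

\begin{proof}
Order $M$ uniformly at random and let $B_k$ be the set of players whose unions precede $k$. Then
\begin{equation}\label{random}
w_k(S)=\mathbb{E}\,[v(B_k\cup S)-v(B_k)]\quad\mbox{for all }S\subseteq P_k,
\end{equation}
so $w_k$ is an average of convex games. For $x\in K(v,P)$ and $S\subseteq N$, convexity gives
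\begin{equation*}
x(S)\geq\sum_{k\in M}w_k(S\cap P_k)\geq\mathbb{E}\sum_{k\in M}\big[v((B_k\cup P_k)\cap S)-v(B_k\cap S)\big]=v(S),
\end{equation*}
with equalities when $S=N$.
\end{proof}

For the converse, fix $M$. For a game $z$ on $M$ and $k\in M$, let $z^{-k}$ be the game on $M$ given by $z^{-k}(R)=z(R\setminus k)$. The map $z\mapsto z^{-k}$ is linear and preserves convexity. It sends $u_T$ to $0$ if $k\in T$, and to $u_T$ otherwise.

Take two players $k'=2k-1$ and $k''=2k$ for each $k\in M$, and let $P_k=\{k',k''\}$. Let $H_k(\alpha,\beta,\omega)$ be the payoff that $h$ gives to $k'$ in the game on $P_k$ in which $k'$, $k''$ and $P_k$ are worth $\alpha$, $\beta$ and $\omega$. For convex games $y,z$ on $M$, put
\begin{equation}\label{X}
X_k(y,z)=H_k\big(f_k(y+z^{-k}),\,f_k(z+y^{-k}),\,f_k(y+z)\big).
\end{equation}

\begin{lemma}\label{stairs}
Suppose that $[f,h]$ is stable. For all convex games $y,z$ on $M$, all $k\in M$ and all $a\in\mathbb{R}$:
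\begin{enumerate}
\item[(i)] $X(y,z)\in C(y)$ and $f(y+z)-X(y,z)\in C(z)$; in particular, $f(y)\in C(y)$;
\item[(ii)] if $f_k(y+z^{-k})=f_k(z+y^{-k})$, then $X_k(y,z)=f_k(y+z)/2$;
\item[(iii)] $X_k(y+au_k,z-au_k)=X_k(y,z)+a$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $N=\cup_{l\in M}P_l$ consider the convex game
\begin{equation*}
v(S)=y(\{l:l'\in S\})+z(\{l:l''\in S\}).
\end{equation*}
We have $v_{k,\{k'\}}=y+z^{-k}$, $v_{k,\{k''\}}=z+y^{-k}$ and $v/P=y+z$. Hence $[f,h]$ gives $X_k(y,z)$ to $k'$ and the rest of $f_k(y+z)$ to $k''$. The players $l'$ together get at least $y(M)$, the players $l''$ get at least $z(M)$, and $v(N)=y(M)+z(M)$. So both inequalities are equalities, and the two inclusions in (i) follow. Taking $z=0$ gives $f(y)=X(y,0)\in C(y)$.

For (ii), interchange the roles of $k'$ and $k''$ in $v$. The internal games of the other unions do not change, because $P_k$ enters them as a whole. By hypothesis, the internal game of $P_k$ does not change either. So every player keeps the same payoff. But $y$ is now played by $k''$ and the players $l'$ with $l\neq k$, who again receive $y(M)$ in total. Therefore $k'$ and $k''$ have equal payoffs.

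For (iii), replacing $(y,z)$ by $(y+au_k,z-au_k)$ leaves the three arguments of $H_l$ unchanged for every $l\neq k$. By (i), it increases $\sum_lX_l$ by $a$.
\end{proof}

Egalitarian values are often not translation covariant. The next lemma shows that a continuous value must be so if it is to be used among unions.

\begin{lemma}\label{cov}
If $[f,h]$ is stable and $f$ is continuous, then $f$ is translation covariant.
\end{lemma}

\begin{proof}
Fix a convex game $z$ on $M$ and $k\in M$. For $\lambda\in[0,1]$ and $a\in\mathbb{R}$, define
\begin{equation*}
z_\lambda=\lambda z+(1-\lambda)z^{-k},\qquad \varphi_\lambda(a)=f_k(z_\lambda+au_k),\qquad \psi_\lambda(a)=\varphi_\lambda(a)-a.
\end{equation*}
The function $\psi$ is continuous in $(\lambda,a)$. By Lemma \ref{stairs}(i) and (\ref{bounds}), it is bounded and $\psi_0=0$. Let $I_\lambda$ be the range of $\psi_\lambda$, which is a bounded interval. We must prove that $I_1$ is a single point.

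We first obtain two identities. For the pair $(z_\lambda+au_k,\,bu_k)$, Lemma \ref{stairs}(i) gives
\begin{equation}\label{dummy}
H_k\big(\varphi_\lambda(a),\,b,\,\varphi_\lambda(a+b)\big)=\varphi_\lambda(a+b)-b.
\end{equation}
Consider next the pair $(\frac12z_\lambda+au_k,\,\frac12z_\lambda+bu_k)$, and notice that $\frac12z_\lambda+\frac12z_\lambda^{-k}=z_{\lambda/2}$. By Lemma \ref{stairs}(iii) we can compare it with the pair in which $a$ and $b$ are both replaced by $(a+b)/2$, and to the latter we can apply Lemma \ref{stairs}(ii). This gives
\begin{equation}\label{halves}
H_k\big(\varphi_{\lambda/2}(a),\,\varphi_{\lambda/2}(b),\,\varphi_\lambda(a+b)\big)=\tfrac12\big(\varphi_\lambda(a+b)+a-b\big).
\end{equation}

We claim that
\begin{equation}\label{flat}
\varphi_\lambda(-t)=0\quad\mbox{for all }t\in I_\lambda.
\end{equation}
Take $b=\varphi_\lambda(a)$ in (\ref{dummy}). By Lemma \ref{stairs}(ii), $\varphi_\lambda(a+b)=2b$; that is,
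\begin{equation*}
\psi_\lambda(2a+\psi_\lambda(a))=\psi_\lambda(a).
\end{equation*}
The map $a\mapsto2a+\psi_\lambda(a)$ is onto $\mathbb{R}$, since $\psi_\lambda$ is continuous and bounded. Given $a_0$ with $\psi_\lambda(a_0)=t$, choose successively $a_{n+1}$ with $2a_{n+1}+\psi_\lambda(a_{n+1})=a_n$. Then $\psi_\lambda(a_n)=t$ for all $n$, and $a_{n+1}+t=(a_n+t)/2$. Thus $a_n\to-t$, so $\psi_\lambda(-t)=t$, which is (\ref{flat}). By continuity, $\psi_\lambda(-t)=t$ also holds on the closure of $I_\lambda$, so $I_\lambda$ is closed.

If $\varphi_{\lambda/2}(a)=\varphi_{\lambda/2}(b)$, then (\ref{halves}) and Lemma \ref{stairs}(ii) imply $a=b$. So $\varphi_{\lambda/2}$ is injective and, by (\ref{flat}), $I_{\lambda/2}$ is a single point. Call this point $\theta(\lambda)/2$. The function $\theta(\lambda)=2\psi_{\lambda/2}(0)$ is continuous and $\theta(0)=0$.

Say that a triple $(\alpha,\beta,\omega)$ is \emph{standard} if $H_k(\alpha,\beta,\omega)=(\omega+\alpha-\beta)/2$, and call $\omega-\alpha-\beta$ its \emph{surplus}. Identity (\ref{halves}) now says that
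\begin{equation}\label{standard}
\big(\alpha,\,\beta,\,\varphi_\lambda(\alpha+\beta-\theta(\lambda))\big)\quad\mbox{is standard for all }\alpha,\beta\in\mathbb{R},\ \lambda\in[0,1].
\end{equation}
On the other hand, the triple in (\ref{dummy}) has surplus $\psi_\lambda(a+b)-\psi_\lambda(a)$, and (\ref{dummy}) shows that it is standard only if this surplus is zero. There are two cases.

\begin{itemize}
\item Suppose that $\theta(1)\in I_1$, and take $a=-\theta(1)$. By (\ref{flat}), $\varphi_1(a)=0$. For every $b$, the triple $(0,b,\varphi_1(a+b))$ in (\ref{dummy}) is then standard by (\ref{standard}). Hence $\psi_1(a+b)=\psi_1(a)$ for all $b$.

\item Suppose that $\theta(1)\notin I_1$, and let $\delta\neq0$ be the point of the closed interval $I_1-\theta(1)$ nearest to zero. For fixed $\alpha,\beta$, the surplus of the triple in (\ref{standard}) is $\psi_\lambda(\alpha+\beta-\theta(\lambda))-\theta(\lambda)$. It is continuous in $\lambda$, vanishes at $\lambda=0$, and lies in $I_1-\theta(1)$ at $\lambda=1$. So every triple with surplus between $0$ and $\delta$ is standard. If $I_1$ were not a single point, we could choose $a,b$ with $\psi_1(a+b)-\psi_1(a)$ strictly between $0$ and $\delta$. The triple in (\ref{dummy}) would be standard with non-zero surplus, which is impossible.
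\end{itemize}
In both cases $\psi_1$ is constant.
\end{proof}

The last lemma solves the functional equation to which stability leads. Eliminating unknown functions by repeated differences is a classical technique (see Sz\'{e}kelyhidi, 1991). Here it is combined with an induction on families of coalitions.

\begin{lemma}\label{equation}
Let $\gamma$ assign a vector in $\mathbb{R}^M$ to each convex game on $M$. Suppose that, for all convex $y,z$ and all $k,l\in M$:
\begin{enumerate}
\item[(a)] $\sum_{j\in M}\gamma_j(y+z^{-j})=\sum_{j\in M}\gamma_j(z+y^{-j})$;
\item[(b)] $|\gamma_k(z)|\leq z(M)-z(M\setminus k)-z(k)$;
\item[(c)] $\gamma_k(z)=\gamma_l(z)$ if $k,l$ are indistinguishable in $z$.
\end{enumerate}
Then $\gamma=0$.
\end{lemma}

\begin{proof}
For a non-empty $T\subseteq M$, a step $t_T\geq0$ and a function $\Lambda$ on the convex games, let
\begin{equation*}
(\Delta_T\Lambda)(z)=\Lambda(z+t_Tu_T)-\Lambda(z).
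\end{equation*}
These operators commute. For a family $F$ of non-empty subsets of $M$, let $\Delta_F=\prod_{T\in F}\Delta_T$; for the empty family this is the identity. We prove, by downward induction on $|F|$, that $\Delta_F\gamma=0$ for every choice of steps. The case $F=\emptyset$ is the lemma.

Assume the claim for all families larger than $F$ (there is nothing to assume when $F$ contains every non-empty coalition). Fix the steps and put $G=\Delta_F\gamma$ and $F_k=\{T\in F:k\in T\}$.

\medskip\noindent\emph{Step 1: $G(z)$ depends only on the dividends $d_T(z)$ with $T\in F$.} By the induction hypothesis, $G$ does not change when a non-negative multiple of $u_T$, $T\notin F$, is added to its argument. If convex games $y,z$ have the same dividends on $F$, then
\begin{equation*}
y+\sum_{T\notin F}(d_T(z)-d_T(y))^+u_T=z+\sum_{T\notin F}(d_T(y)-d_T(z))^+u_T,
\end{equation*}
and so $G(y)=G(z)$.

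\medskip\noindent\emph{Step 2: if $F_k=\emptyset$, then $G_k=0$.} By Step 1, $G_k(z)=G_k(z^{-k})$. The latter is a signed sum of values of $\gamma_k$ at games in which $k$ is a null player, and these vanish by (b).

\medskip\noindent\emph{Step 3: if $F_k=F_l$, then $G_k=G_l$.} The transposition of $k$ and $l$ fixes every $T\in F$. Let $\bar z$ be the average of $z$ and its image under this transposition. Then $\bar z$ is convex and $G(z)=G(\bar z)$ by Step 1. Players $k,l$ are indistinguishable in all the games that occur in the expansion of $G(\bar z)$, so (c) applies.

\medskip\noindent\emph{Step 4: for all convex $y,z$,}
\begin{equation}\label{homog}
\sum_{j\in M}G_j(y+z^{-j})=0.
\end{equation}
Apply $\Delta_F$ to (a) in the variable $y$. The left-hand side becomes that of (\ref{homog}). On the right, if $T\in F_j$, then $\gamma_j(z+y^{-j})$ does not change when $t_Tu_T$ is added to $y$, so this term disappears. If $F_j=\emptyset$, the term becomes $G_j(z+y^{-j})$, which is zero by Step 2.

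\medskip\noindent\emph{Step 5: $G=0$.} Otherwise, among the players $k$ for which $G_k$ is not identically zero, choose one with $F_k$ minimal under inclusion. Let $E=F\setminus F_k$. Apply $\Delta_E$, with the same steps, to (\ref{homog}) in the variable $z$, and set $z=0$. The term of $j$ disappears if $j$ belongs to some member of $E$. In the remaining terms $F_j\subseteq F_k$, and we get
\begin{equation*}
\sum_{j:\,F_j\subseteq F_k}\Delta_EG_j(y)=0.
\end{equation*}
By minimality and Step 3, each $G_j$ in this sum is zero or equal to $G_k$. Hence $\Delta_EG_k=0$. With $\Gamma=\Delta_{F_k}\gamma_k$, this reads
\begin{equation}\label{squares}
\Big(\prod_{T\in E}\Delta_T^2\Big)\Gamma=0.
\end{equation}

If $T\in E$, then $k\notin T$, so adding a multiple of $u_T$ to a game does not change the bound in (b). Let $\Lambda$ be obtained from $\gamma_k$ by finitely many of our difference operators. For each convex $y$, the sequence $\Lambda(y+nt_Tu_T)$, $n\geq0$, is therefore bounded. If $\Delta_T^2\Lambda=0$, this sequence is also an arithmetic progression, so $\Delta_T\Lambda=0$. We may thus remove the squares in (\ref{squares}) one at a time. We obtain $G_k=\Delta_E\Gamma=0$, a contradiction.
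\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If $f=Sh$ on convex games and $h$ is a core selection, then $[f,h]$ is stable by Lemma \ref{suff}.

Conversely, let $[f,h]$ be stable. When there is a single union, its internal game is $v$, so $h$ is a core selection. By hypothesis or by Lemma \ref{cov}, $f$ is translation covariant. Fix $M$, convex games $y,z$ on $M$, and $k\in M$. Put
\begin{equation*}
\alpha_k=f_k(y+z^{-k}),\qquad\beta_k=f_k(z+y^{-k}),\qquad a=(\beta_k-\alpha_k)/2.
\end{equation*}
For the pair $(y+au_k,z-au_k)$, the first two arguments in (\ref{X}) are $\alpha_k+a$ and $\beta_k-a$, which are equal. Parts (ii) and (iii) of Lemma \ref{stairs} give
\begin{equation*}
2X_k(y,z)=f_k(y+z)+\alpha_k-\beta_k.
\end{equation*}
Summing over $k$ and using part (i), we obtain
\begin{equation}\label{fe}
\sum_{k\in M}f_k(y+z^{-k})-\sum_{k\in M}f_k(z+y^{-k})=y(M)-z(M).
\end{equation}
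The Shapley value also satisfies (\ref{fe}), because $Sh_k(y+z^{-k})=Sh_k(y)$. Thus $\gamma=f-Sh$ satisfies condition (a) of Lemma \ref{equation}. It satisfies (b) by (\ref{bounds}), since $f(z)$ and $Sh(z)$ lie in $C(z)$, and it satisfies (c) by symmetry. Therefore $f=Sh$ on the convex games on $M$.
\end{proof}

Taking $h=f$, we see that on convex games the Owen value is the only stable outcome of Owen's original procedure applied to a symmetric value that is continuous or translation covariant.

The theorem covers $ED$, $ESD$ and the Dutta-Ray solution, which are continuous, and the nucleolus and the $\tau$-value, which are translation covariant. All five differ from the Shapley value on the convex game $u_{\{1,2\}}+u_{\{1,2,3\}}$. There player 3 gets $1/3$ under the Shapley value, $2/3$ under the first three, $1/2$ under the nucleolus and $2/5$ under the $\tau$-value. Hence none of them is the first step of a stable two-step value.

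\section{The Shapley-Dutta-Ray value for convex games with a priori unions}

Theorem \ref{main} leaves the choice of a core selection within the unions, and we now make the most egalitarian one. Throughout this section all games are convex, and values need only be defined on them.

Let $x,x'\in\mathbb{R}^S$ have the same sum. We say that $x$ Lorenz dominates $x'$ if, for each $r$, the $r$ smallest coordinates of $x$ add up to at least as much as those of $x'$. It is well known that this is equivalent to
\begin{equation}\label{stoploss}
\sum_{i\in S}(x_i-t)^+\leq\sum_{i\in S}(x'_i-t)^+\quad\mbox{for all }t\in\mathbb{R},
\end{equation}
and that it implies $\sum_ix_i^2\leq\sum_i(x'_i)^2$.

Dutta and Ray (1989) prove that the core of a convex game $w$ has a unique element $DR(w)$ that Lorenz dominates all its elements. Their algorithm shows that $x=DR(w)$ satisfies
\begin{equation}\label{tight}
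x(S_t)=w(S_t)\quad\mbox{for every set }S_t=\{i:x_i>t\},\ t\in\mathbb{R}.
\end{equation}
Conversely, any $x\in C(w)$ that satisfies (\ref{tight}) equals $DR(w)$. Indeed, for all $x'\in C(w)$,
\begin{equation*}
\sum_i(x_i-t)^+=w(S_t)-t|S_t|\leq x'(S_t)-t|S_t|\leq\sum_i(x'_i-t)^+.
\end{equation*}

\begin{defin}
The Shapley-Dutta-Ray value is $SDR=[Sh,DR]$. That is, for every convex $(N,v,P)$ and every $i\in P_k$,
\begin{equation*}
SDR_i(N,v,P)=DR_i(P_k,w_k),
\end{equation*}
where $w_k$ is the convex game in (\ref{random}).
\end{defin}

By Lemma \ref{suff}, $SDR$ is stable. It is the Shapley value when all unions are singletons and the Dutta-Ray solution when there is only one union.

We next show that one is led to the same value without assuming Owen's procedure. For non-empty $S\subseteq N$, let $P_S$ consist of the non-empty sets $P_k\cap S$, and write $g^S=g(S,v_S,P_S)$. The first property below is used in Owen (1977) and in Alonso-Meijide et al. (2020). The second adapts that of Sprumont (1990).

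\bigskip\noindent\textbf{Symmetry among unions (SAU).} For every convex $(N,v,P)$, if $k,l$ are indistinguishable in $v/P$, then $g^N(P_k)=g^N(P_l)$.

\bigskip\noindent\textbf{Population monotonicity (PM).} For every convex $(N,v,P)$ and all $i\in S\subseteq N$, we have $g_i^S\leq g_i^N$.

\begin{theo}\label{pm}
If $g$ satisfies SAU and PM, then for every convex $(N,v,P)$,
\begin{equation*}
g^N(P_k)=Sh_k(v/P)\quad\mbox{for all }k\in M,\qquad\mbox{and}\qquad g^N\in K(v,P).
\end{equation*}
\end{theo}

\begin{proof}
We complete the quotient game to a symmetric one, a device that goes back to Young (1985), but we do so with new players. Let $D$ be the largest dividend of $v/P$. For each non-empty $T\subseteq M$, put $r_T=D-d_T(v/P)\geq0$ and take a set $N_T=\{i_{T,k}:k\in T\}$ of $|T|$ new players, these sets being pairwise disjoint. Define
\begin{equation*}
N^*=N\cup\bigcup_TN_T,\qquad v^*(S)=v(S\cap N)+\sum_{T:\,N_T\subseteq S}r_T,
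\end{equation*}
and $P_k^*=P_k\cup\{i_{T,k}:T\ni k\}$. The game $v^*$ is convex. Let $x=g(N^*,v^*,P^*)$.

By PM, every player gets at least as much in $x$ as in the restriction of the problem to the one of the sets $N$, $N_T$ that contains that player. The worths of these sets add up to $v^*(N^*)$, so all these inequalities are equalities. Thus $x$ agrees with $g(N,v,P)$ on $N$. In the restriction to $N_T$, the unions are indistinguishable singletons, so SAU gives $r_T/|T|$ to each $i_{T,k}$.

Finally, $v^*/P^*=D\sum_Tu_T$, and all unions are indistinguishable in this game. By SAU, $x(P_k^*)=Sh_k(v^*/P^*)$, that is,
\begin{equation*}
g^N(P_k)+\sum_{T\ni k}\frac{r_T}{|T|}=Sh_k(v/P)+\sum_{T\ni k}\frac{r_T}{|T|}.
\end{equation*}
This proves the first assertion.

For non-empty $R\subseteq P_k$, let $N[R]=(N\setminus P_k)\cup R$. The restriction of the problem to $N[R]$ has quotient game $v_{k,R}$, so the first assertion gives
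\begin{equation}\label{replace}
g^{N[R]}(R)=w_k(R).
\end{equation}
By PM, $g^N(R)\geq w_k(R)$, and equality holds for $R=P_k$.
\end{proof}

To see that $SDR$ satisfies PM we need a comparison lemma. It is a standard kind of comparative statics (see Topkis, 1978), and we include the short proof.

\begin{lemma}\label{compare}
Let $(A,w)$ and $(B,\hat w)$ be convex games with $A\subseteq B$. If $w(S)-w(R)\leq\hat w(S)-\hat w(R)$ for all $R\subseteq S\subseteq A$, then $DR_i(w)\leq DR_i(\hat w)$ for all $i\in A$.
\end{lemma}

\begin{proof}
Let $x=DR(w)$ and $\hat x=DR(\hat w)$, and suppose that $x_i>\hat x_i=t$. Put $S=\{j\in A:x_j>t\}$ and $T=\{j\in B:\hat x_j>t\}$. Since $i\in S\setminus T$, we have $x(S\setminus T)>t|S\setminus T|\geq\hat x(S\setminus T)$. But (\ref{tight}), the core inequalities and convexity give
\begin{align*}
x(S\setminus T)&\leq w(S)-w(S\cap T)\leq\hat w(S)-\hat w(S\cap T)\\
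&\leq\hat w(S\cup T)-\hat w(T)\leq\hat x(S\setminus T),
\end{align*}
a contradiction.
\end{proof}

\begin{theo}\label{lorenz}
Consider the following two classes of values for convex games with a priori unions:
\begin{enumerate}
\item[(i)] the stable two-step values $[f,h]$ with $f$ symmetric and either continuous or translation covariant;
\item[(ii)] the values that satisfy SAU and PM.
\end{enumerate}
$SDR$ belongs to both classes. In every convex game it Lorenz dominates every member of either class, both on each union and on the whole set of players. It is the only member of either class with this property.
\end{theo}

\begin{proof}
$SDR$ belongs to the first class by Theorem \ref{main}, and it satisfies SAU because $Sh$ is symmetric. To check PM, take $S\subseteq N$ and a union $P_k$ that meets $S$. Deleting some unions from a uniformly random order leaves a uniformly random order. So the internal game of $P_k\cap S$ in $(S,v_S,P_S)$ is
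\begin{equation*}
w(R)=\mathbb{E}\,[v((B_k\cap S)\cup R)-v(B_k\cap S)],\qquad R\subseteq P_k\cap S.
\end{equation*}
By (\ref{random}) and the convexity of $v$, Lemma \ref{compare} applies to $w$ and $\hat w=w_k$. This proves PM.

By Theorems \ref{main} and \ref{pm}, every member of either class selects a point of $K(v,P)$. By definition, $SDR(N,v,P)$ Lorenz dominates every such point on each union. Adding the inequalities (\ref{stoploss}) over the unions gives dominance on $N$.

In particular, $SDR(N,v,P)$ minimizes the strictly convex function $\sum_ix_i^2$ on the convex set $K(v,P)$. A point of $K(v,P)$ that Lorenz dominates it is also a minimizer, and hence coincides with it.
\end{proof}

We close the section with a characterization that does not compare values with one another. It uses a property in the spirit of the bounds on rich players in Klijn et al. (2000) and Calleja et al. (2021): nobody profits from the presence of poorer members of the same union.

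\bigskip\noindent\textbf{Independence of poorer members (IPM).} For every convex $(N,v,P)$ and every $i\in P_k$, if $L_i=\{j\in P_k:g_j^N<g_i^N\}$, then $g_i^{N\setminus L_i}=g_i^N$.

\begin{theo}\label{char}
$SDR$ is the unique value for convex games with a priori unions that satisfies SAU, PM and IPM.
\end{theo}

\begin{proof}
We know that $g=SDR$ satisfies SAU and PM. Take $i\in P_k$ and $R=P_k\setminus L_i$, so that $N[R]=N\setminus L_i$. By (\ref{tight}) and (\ref{replace}),
\begin{equation*}
g^N(R)=w_k(R)=g^{N[R]}(R).
\end{equation*}
By PM, the payoffs in these two sums agree player by player, which proves IPM.

Now let $g$ be any value with the three properties, and put $x=g^N$. By Theorem \ref{pm}, $x\in K(v,P)$. Take a non-empty set of the form $R=\{j\in P_k:x_j>t\}$. For $i\in R$ we have $N\setminus L_i\subseteq N[R]$, so IPM and PM give
\begin{equation*}
x_i=g_i^{N\setminus L_i}\leq g_i^{N[R]}\leq x_i.
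\end{equation*}
Thus $x(R)=w_k(R)$ by (\ref{replace}). The restriction of $x$ to $P_k$ is a core element of $w_k$ that satisfies (\ref{tight}), so it equals $DR(w_k)$.
\end{proof}

\section{Concluding remarks}

a) The internal game cannot be replaced by the subgame of the union. A value that depends only on the quotient game and on the subgames $v_{P_k}$ is never stable. Indeed, with unions $\{1,2\}$ and $\{3,4\}$, it gives the same payoffs in the four games $u_{\{i,j\}}$ with $i\in\{1,2\}$ and $j\in\{3,4\}$. Each player is null in one of them, so stability would make every payoff zero, contradicting efficiency. This applies to the four values of Alonso-Meijide et al. (2020) and to the value of Kamijo (2009).

b) Every two-step value has the quotient game property: each union receives what it would receive as a singleton union in the quotient game. By Theorem \ref{main}, this property is far from sufficient for stability. By Theorem \ref{pm}, on convex games it follows from SAU and PM.

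c) Stability alone does not force the Shapley value among unions. Given a core selection $f$ and a convex $(N,v,P)$, write $f(v/P)$ as a convex combination of marginal vectors of $v/P$. Refine each order of $M$ to an order of $N$ that keeps the unions together, and combine the marginal vectors of $v$ with the same weights. This gives a stable value with union totals $f(v/P)$. For $f=DR$, our results show that such a value is neither a two-step value nor population monotonic.

d) To identify $f$ on a set of $m$ unions, the proof of Theorem \ref{main} uses only games with $m$ unions of two players each. It does use convex games with worths of both signs, notably in Lemma \ref{cov}, and we make no claim for smaller domains.

e) Continuity and translation covariance are used only to reach (\ref{fe}). Neither is needed if $h$ splits the surplus equally in two-person games, since (\ref{fe}) then follows at once from Lemma \ref{stairs}(i). We do not know whether they can be dropped for arbitrary $h$.

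f) The Appendix shows that symmetry is needed in Theorem \ref{main} and that the properties in Theorem \ref{char} are independent.

\section*{References}

\noindent Alonso-Meijide JM, Costa J, Garc\'{\i}a-Jurado I, Gon\c{c}alves-Dosantos JC (2020). On egalitarian values for cooperative games with a priori unions. TOP 28, 672-688.

\noindent Basteck C, Huettner F (2023). Coalitional manipulations and immunity of the Shapley value. arXiv:2310.20415.

\noindent Calleja P, Llerena F, Sudh\"{o}lter P (2021). Axiomatizations of Dutta-Ray's egalitarian solution on the domain of convex games. Journal of Mathematical Economics 95, 102477.

\noindent Calvo E, Guti\'{e}rrez E (2013). The Shapley-solidarity value for games with a coalition structure. International Game Theory Review 15, 1350002.

\noindent Dietzenbacher B, Do\u{g}an E (2024). Population monotonicity and egalitarianism. GSBE Research Memorandum 007, Maastricht University.

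\noindent Dutta B (1990). The egalitarian solution and reduced game properties in convex games. International Journal of Game Theory 19, 153-169.

\noindent Dutta B, Ray D (1989). A concept of egalitarianism under participation constraints. Econometrica 57, 615-635.

\noindent G\'{o}mez-Rodr\'{\i}guez M, Davila-Pena L, Casas-M\'{e}ndez B (2023). Cost allocation problems on highways with grouped users. arXiv:2304.10002.

\noindent Gon\c{c}alves-Dosantos JC, Alonso-Meijide JM (2024). New results on egalitarian values for games with a priori unions. arXiv:2401.17338.

\noindent Hart S, Mas-Colell A (1989). Potential, value, and consistency. Econometrica 57, 589-614.

\noindent Kamijo Y (2009). A two-step Shapley value for cooperative games with coalition structures. International Game Theory Review 11, 207-214.

\noindent Klijn F, Slikker M, Tijs S, Zarzuelo J (2000). The egalitarian solution for convex games: some characterizations. Mathematical Social Sciences 40, 111-121.

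\noindent Owen G (1977). Values of games with a priori unions. In: Mathematical Economics and Game Theory (R Henn, O Moeschlin, eds.), Springer, 76-88.

\noindent Pulido MA, S\'{a}nchez-Soriano J (2009). On the core, the Weber set and convexity in games with a priori unions. European Journal of Operational Research 193, 468-475.

\noindent Shapley LS (1953). A value for n-person games. In: Contributions to the Theory of Games II (HW Kuhn, AW Tucker, eds.), Princeton University Press, 307-317.

\noindent Shapley LS (1971). Cores of convex games. International Journal of Game Theory 1, 11-26.

\noindent Sprumont Y (1990). Population monotonic allocation schemes for cooperative games with transferable utility. Games and Economic Behavior 2, 378-394.

\noindent Sz\'{e}kelyhidi L (1991). Convolution Type Functional Equations on Topological Abelian Groups. World Scientific.

\noindent Topkis DM (1978). Minimizing a submodular function on a lattice. Operations Research 26, 305-321.

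\noindent V\'{a}zquez-Brage M, van den Nouweland A, Garc\'{\i}a-Jurado I (1997). Owen's coalitional value and aircraft landing fees. Mathematical Social Sciences 34, 273-286.

\noindent Yanovskaya EB (2010). Lorenz-maximal solutions for games with a restricted cooperation. Matematicheskaya Teoriya Igr i Ee Prilozheniya 2(3), 106-136.

\noindent Young HP (1985). Monotonic solutions of cooperative games. International Journal of Game Theory 14, 65-72.

\section*{Appendix}

\noindent a) Symmetry in Theorem \ref{main}. Let $f$ be the marginal vector for the increasing order of the players. It is continuous and translation covariant, and it differs from $Sh$. The proof of Lemma \ref{suff} works with this fixed order in place of a random one, so $[f,h]$ is stable for every core selection $h$.

\medskip\noindent b) Independence of the properties of Theorem \ref{char}:

\begin{itemize}
\item The Owen value satisfies SAU and PM, but not IPM. It is the expected marginal vector for a uniformly random order among those that keep the unions together. Restricting such an order to $S$ gives one of the same kind for $P_S$, so PM follows from convexity. It differs from $SDR$ in Table \ref{table1}, so it violates IPM by Theorem \ref{char}.

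\item The value $ED^U_i(N,v,P)=v(N)/(|M|\,|P_k|)$, $i\in P_k$, satisfies SAU and IPM, since every $L_i$ is empty. It violates PM: in the game $u_{\{1\}}$ on $\{1,2\}$, player 1 gets $1/2$, but gets 1 when alone.

\item The value $g(N,v,P)=DR(v)$ satisfies PM by Lemma \ref{compare}. For IPM, let $U=\{j\in N:g_j^N\geq g_i^N\}$. By (\ref{tight}) and PM, $g_i^U=g_i^N$. Since $U\subseteq N\setminus L_i$, PM gives $g_i^{N\setminus L_i}=g_i^N$. This value violates SAU in the game $u_{\{1,2,3\}}$ with unions $\{1,2\}$ and $\{3\}$.
\end{itemize}

\end{document}
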